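# Order-Sharp Bounds for the Solution Sets of Generalized Absolute Value Equations Associated with Circular Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution set of the generalized absolute value equations $Ax-B|x|=b$ associated with $r$ circular cones of dimensions $n_1\le\cdots\le n_r$. The largest possible number of isolated solutions, number of connected components and sum of Betti numbers all equal $n_1^2\cdots n_{r-1}^2n_r$ up to a factor $C^r$, where $C$ is an absolute constant. For fixed $r$ and cones of a common dimension $d$, this is of order $d^{2r-1}$, although only $O(d^r)$ solutions can be regular. If, in addition, $r\ge3$ and the pencil $A-\lambda B$ is regular, the exact order is $d^{2r-2}$. The latter order is attained with $B=I$ and $A$ arbitrarily close to $I$.

**AMS subject classifications:** 90C33, 65H10, 14P25

**Key words:** Generalized absolute value equations, circular cone, solution set, isolated solution, Betti number.

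## 1. Introduction

For $\theta\in(0,\pi/2)$, the circular cone of half-aperture $\theta$ in $\mathbb R\times\mathbb R^{d-1}$ and its dual cone are [19]

$$\mathscr L_\theta^d=\{(t,\zeta)\mid\|\zeta\|\le t\tan\theta\},\qquad(\mathscr L_\theta^d)^*=\{(t,\zeta)\mid\|\zeta\|\le t\cot\theta\}.$$

Both are the half-line if $d=1$, and both are the second-order cone $\mathscr K^d$ if $\theta=\pi/4$. We fix a product

$$\mathscr L_\theta=\mathscr L_\theta^{n_1}\times\cdots\times\mathscr L_\theta^{n_r},\qquad n_1\le\cdots\le n_r,\qquad n=n_1+\cdots+n_r.$$

Let $x_+$ and $x_-$ be the projections of $x$ onto $\mathscr L_\theta$ and of $-x$ onto $\mathscr L_\theta^*$, and put $|x|=x_++x_-$. The generalized absolute value equations associated with circular cones (CCGAVE) are

$$Ax-B|x|=b,\tag{1.1}$$

where $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. We denote the solution set by $\Sigma$. These equations were introduced in [13], following the second-order cone case [10], and they are equivalent to linear complementarity problems over $\mathscr L_\theta$.

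Most results on (1.1) describe situations in which $\Sigma$ is a single point. Yu, Gao, Chen and Han [18] proved that this happens whenever $\sigma_{\max}(B)<\sigma_{\min}(A)$, and they developed a two-step matrix splitting method. Yang and Yuan [17] characterized global unique solvability of linear complementarity problems over one second-order cone. The structure of $\Sigma$ in general was left for further study in [18].

For the componentwise absolute value, much more is known [8, 9, 16]. The solution set then meets every orthant in a convex polyhedron. Thus it has at most $2^n$ components, and this number is already attained by regular solutions. No such convex decomposition is available for circular cones.

General real algebraic geometry gives partial information. Milnor's method [14] yields a bound exponential in $n$. Since complementarity over $\mathscr L_\theta$ can be expressed by $O(r)$ quadratic inequalities, Barvinok's theorem [2] gives $n^{O(r)}$; see [3, 12] for refinements and [6] for intersections of three quadrics. These estimates do not distinguish the individual dimensions $n_i$, and we are not aware of matching lower bounds for (1.1).

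This paper determines the extremal order. Let $\beta(\Sigma)$ be the sum of the Betti numbers of $\Sigma$. It bounds the number of connected components, and hence the number $\iota(\Sigma)$ of isolated solutions. Theorems 3.1 and 4.1 show that, for every $\theta$ and all dimensions,

$$22^{1-2r}\,n_1^2\cdots n_{r-1}^2n_r\le\max_{A,B,b}\iota(\Sigma)\le\max_{A,B,b}\beta(\Sigma)\le C^r\,n_1^2\cdots n_{r-1}^2n_r.\tag{1.2}$$

The case usually met in computations is that of a *regular pencil*, meaning $\det(A-\lambda B)\not\equiv0$. It includes all equations with nonsingular $A$ or $B$, and Theorems 3.2 and 5.1 treat it separately. For fixed $r$ and $n_1=\cdots=n_r=d\to\infty$, the results are as follows.

| Quantity | Matrices | Largest possible value |
|---|---|---|
| Number of regular solutions | arbitrary | at most $(2d+2)^r$ |
| $\iota(\Sigma)$, number of components, $\beta(\Sigma)$ | regular pencil, $r\ge3$ | exact order $d^{2r-2}$ |
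| $\iota(\Sigma)$, number of components, $\beta(\Sigma)$ | arbitrary | exact order $d^{2r-1}$ |

In contrast to the componentwise case, a finite solution set can therefore be almost quadratically larger than the bound for regular solutions.

The upper bounds use the critical point method [14], multihomogeneous counting of Lagrange points in the spirit of [5], and Agrachev's idea of following the signature in a family of quadratic forms [1]. For regular pencils we also use a theorem of Ein, Lazarsfeld and Smith [7]. Chebyshev-type oscillation is a classical source of many real singular points. In our lower bounds it is composed with a second oscillation, carried by a Lagrange multiplier, and this produces the squares in (1.2).

Section 2 gives a normal form of (1.1) and the topological tools. Equations with many solutions are constructed in Section 3. Sections 4 and 5 prove the two upper bounds, and Section 6 contains concluding remarks.

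**Notation.** Blocks of a vector $z$ are written $z_i=(t_i,\zeta_i)$. We set $J=\operatorname{diag}(1,-I)$ and $q(z_i)=z_i^\intercal Jz_i$. The space $\mathbb C^m$ is identified with $\mathbb R^{2m}$, and $\|\cdot\|$ is the Euclidean or spectral norm. Betti numbers are taken over any fixed field. The letter $C$ denotes absolute constants, which may change between occurrences. Constants in $O(\cdot)$ depend only on $r$.

## 2. Preliminaries

In this section, we rewrite (1.1) as a linear section of a fixed set and prepare the counting tools. On each block put

$$T_+=\operatorname{diag}(1,\tan\theta\, I),\qquad T_-=\operatorname{diag}(1,-\cot\theta\, I),$$

and define

$$\Gamma^d=\{(z,sz)\mid z\in\mathscr K^d,\ 0\le s\le1,\ \ q(z)=0\text{ if }0<s<1\}.$$

**Lemma 2.1.** *The substitution $v=T_+^{-1}x_+$, $z=v+T_-^{-1}x_-$ is a homeomorphism of $\mathbb R^n$ onto $\Gamma^{n_1}\times\cdots\times\Gamma^{n_r}$. It turns (1.1) into $n$ affine equations in $(z,v)$. Every system of at most $n$ such equations arises from a CCGAVE.*

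*Proof.* By Moreau's decomposition, the pairs $(x_+,x_-)$ are exactly the orthogonal pairs in $\mathscr L_\theta\times\mathscr L_\theta^*$, and $x=x_+-x_-$. On one block, this means that $v$ and $v'=z-v$ lie in $\mathscr K^d$ and $v^\intercal Jv'=0$. By the Cauchy–Schwarz inequality, the last equation holds precisely when one vector is zero or both are positive multiples of the same boundary vector of $\mathscr K^d$. This proves the first assertion. The others follow because $(x,|x|)$ is an invertible linear image of $(z,v)$, and zero equations may be added. □

Writing $v_i=s_iz_i$, we have

$$\begin{aligned}x_i&=\big((2s_i-1)t_i,\ (s_i\tan\theta+(1-s_i)\cot\theta)\zeta_i\big),\\ |x|_i&=\big(t_i,\ (s_i\tan\theta-(1-s_i)\cot\theta)\zeta_i\big).\end{aligned}\tag{2.1}$$

Hence (1.1) takes the form

$$M(s)z=b,\tag{2.2}$$

where the $n\times n$ matrix $M(s)$ is affine in $s=(s_1,\ldots,s_r)$.

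**Lemma 2.2** (Multihomogeneous Bézout theorem, cf. [15]). *Let the unknowns of a square polynomial system be divided into groups of sizes $k_1,\ldots,k_p$. If equation $e$ has degree at most $d_{ej}$ in group $j$, then the number of isolated complex solutions is at most the coefficient of $\prod_jX_j^{k_j}$ in $\prod_e\sum_jd_{ej}X_j$.*

We call a solution $x$ *regular* if no block lies on the boundary of $\mathscr L_\theta^{n_i}$ or $-(\mathscr L_\theta^{n_i})^*$ and the Jacobian of $Ax-B|x|$ is nonsingular. By Sard's theorem and Lipschitz continuity, all solutions are regular for almost every $b$.

**Proposition 2.1.** *CCGAVE (1.1) has at most $\prod_i(2n_i+2)$ regular solutions.*

*Proof.* For every block choose one of the cases $s_i=0$, $s_i=1$ or $0<s_i<1$. A regular solution gives a nonsingular solution of the system consisting of the $n$ affine equations, the equations $v_i=s_iz_i$, and $q(z_i)=0$ for the blocks of the third kind. Take $(z,v)$ as one group and each unknown $s_i$ as another. Lemma 2.2 gives the factors $1$, $1$ and $2n_i$ in the three cases. Summing over the choices proves the claim. □

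For a locally closed semialgebraic set $X$, let $\beta_c(X)$ be the total dimension of its cohomology with compact supports. It equals $\beta(X)$ when $X$ is compact. We use three standard properties [4].

- **(T1)** If $Y$ is closed in $X$, each of $\beta_c(X)$, $\beta_c(Y)$, $\beta_c(X\setminus Y)$ is at most the sum of the other two.
- **(T2)** If $X$ is an increasing union of open subsets $X_k$, or a decreasing intersection of closed subsets $X_k$ of a locally compact space, then $\beta_c(X)\le\sup_k\beta_c(X_k)$. In both cases the cohomology of $X$ is a direct limit.
- **(T3)** $\beta_c(X\times\mathbb R^m)=\beta_c(X)$.

**Lemma 2.3.** *Let $L$ be a polynomial map and $p$ a polynomial on a locally closed semialgebraic set $W$. Suppose that $\beta_c(W\cap\{f\le0\})\le\kappa$ for every linear combination $f$ of $\|L\|^2$ and $p$. Then*

$$\beta_c(W\cap\{L=0,\ p\ge0\})\le\kappa,\qquad\beta_c(W\cap\{L=0,\ p=0\})\le3\kappa.$$

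*Proof.* Put $E=W\cap\{\|L\|^2\le0\}$ and $E^\pm=E\cap\{\pm p\ge0\}$. The sets $W\cap\{k\|L\|^2\mp p\le0\}$ decrease to $E^\pm$ as $k\to\infty$. Thus $\beta_c(E)$ and $\beta_c(E^\pm)$ are at most $\kappa$. By (T1), $\beta_c(E\cap\{p>0\})\le2\kappa$. A second application of (T1), within $E^+$, finishes the proof. □

Next, let $\mathscr M\subset\mathbb R^N$ be a smooth semialgebraic manifold, and let $h,g_1,\ldots,g_p$ be smooth semialgebraic functions on it. For $c\in\mathbb R^p$ and $a\in\mathbb R^N$ put

$$W_c=\{g_j\ge-c_j\text{ for all }j\},\qquad h_a=h+\langle a,\cdot\rangle.$$

A *Morse point* is a point of $W_c$ at which the active constraints have independent differentials and $h_a$, restricted by these constraints as equalities, has a nondegenerate critical point. It gives a nonsingular solution of the corresponding Lagrange system.

**Lemma 2.4.** *Assume that $W_c$ is compact for some $c>0$. If there are at most $\kappa$ Morse points for all sufficiently small $c>0$ and $a$, then*

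$$\beta(W_0\cap\{h\le0\})\le\kappa.$$

*If $g_1=-Q^2$ and $\dim\{Q=0\}<\dim\mathscr M$, it suffices to count the Morse points at which $g_1$ is active.*

*Proof.* By Sard's theorem, for almost every small $(c,a)$ with $c>0$, the set $W_c$ is a compact manifold with corners and $h_a$ is a Morse function on it. Passing a critical level attaches at most one cell per Morse point [11]. Therefore

$$\beta(W_c\cap\{h_a\le e\})\le\kappa$$

for noncritical $e$. Choose such triples $(c,a,e)\to0$, with $c$ and $e>0$ decreasing rapidly and $\|a\|$ much smaller than $e$. The corresponding sets decrease to $W_0\cap\{h\le0\}$, and (T2) applies.

For the last assertion, fix a point of $\mathscr M$ and a set $\mathscr J$ of constraints with $1\notin\mathscr J$. Requiring these constraints to be active at the point imposes $\#\mathscr J$ independent conditions on $c$. Stationarity imposes at least $\dim\mathscr M-\#\mathscr J$ independent conditions on $a$. As the point ranges over $\{Q=0\}$, the parameters satisfying these conditions therefore form a set of positive codimension.

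Thus, for almost every $(c_2,\ldots,c_p,a)$, the finitely many critical points not involving $g_1$ have $Q\ne0$. They lie outside $W_c$ when $c_1$ is small enough. By Fubini's theorem, we may choose $c_1$ last in the preceding argument. □

We finally reduce $\Sigma$ to compact pieces. A *basic set* is obtained as follows. Set some blocks $z_i$ equal to zero and discard their parameters $s_i$. On each retained block impose

$$t_i\in I_i,\qquad s_i\in S_i,\qquad\text{and either }q(z_i)\ge0\text{ or }q(z_i)=0.\tag{2.3}$$

Here $I_i\subset(0,\infty)$ is a compact interval, possibly a point, and $S_i$ is $\{0\}$, $\{1\}$ or $[0,1]$. If $S_i=[0,1]$, we require $q(z_i)=0$. The basic set consists of all $(z,s)$ satisfying these conditions and (2.2).

**Lemma 2.5.** *If $\beta(X)\le\kappa$ for all basic sets $X$, then $\beta(\Sigma)\le32^r\kappa$.*

*Proof.* The homology of $\Sigma$ is the direct limit of that of the compact sets $\Sigma\cap\{t_i\le R\text{ for all }i\}$, so it suffices to treat one of these. Partition each $\Gamma^{n_i}$ into

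$$\{z_i=0\},\quad\{t_i>0,\ s_i=0\},\quad\{t_i>0,\ s_i=1\},\quad\{t_i>0,\ 0<s_i<1\}.$$

Initial unions in this list are closed. By (T1), it suffices to add the values of $\beta_c$ over the $4^r$ resulting pieces. By (T2), we may replace $t_i>0$ by $t_i>\varepsilon$.

There are now at most $3r$ strict inequalities. By (T1), each can be replaced by the corresponding weak inequality and equality, at the cost of adding the two bounds. Every piece thus gives at most $8^r$ sets, each basic or empty. □

## 3. Equations with Many Solutions

In this section, we prove the lower bounds. The main ingredient is a convex quadratic function with many global minimizers on the product of a circle and a ball.

**Lemma 3.1.** *Let $\mathscr Y\subset(-1,1)$ have $N\ge1$ elements. There exist $\alpha,\gamma>0$ and a real-affine map $\eta:\mathbb C\times\mathbb C^{2N}\to\mathbb C^{2N+1}$ such that*

$$\|\chi\|=1,\quad\|\xi\|^2\le\alpha\quad\Longrightarrow\quad\|\eta(\chi,\xi)\|^2\ge\gamma.$$

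*For a given unit $\chi$, equality is attained if and only if $\operatorname{Re}\chi\in\mathscr Y$. It is then attained at exactly one $\xi$, and this vector satisfies $\|\xi\|^2=\alpha$.*

*Proof.* Put $m=2N$ and

$$\alpha=\sum_{j=0}^m\frac j{(j+1)^2},\qquad\gamma=\sum_{j=0}^m\frac1{(j+1)^2},\qquad U(\omega)=\sum_{j=1}^m\frac j{(j+1)^2(j+\omega)}.$$

Termwise calculation gives

$$\sum_{j=0}^m\frac\omega{j+\omega}=\alpha\omega+\gamma-(\omega-1)^2U(\omega).\tag{3.1}$$

Let $D(\omega)=\prod_{j=1}^m(j+\omega)$. For $0<\delta<1$ and $y\in[-1,1]$ define

$$G(y,\omega)=-(\omega-1-\delta y)^2U(\omega)+\frac\delta{D(\omega)}\prod_{y'\in\mathscr Y}(\omega-1-\delta y')^2.$$

The functions $\omega/(j+\omega)$, $0\le j\le m$, form a basis of $\{P/D\mid\deg P\le m\}$. This space contains $U$ and $(\omega-1)U$, and hence it contains $G+(\omega-1)^2U$. The coordinates of the last function are polynomials of degree at most two in $y$, and they tend to zero uniformly as $\delta\to0$. Fixing a small $\delta$, we obtain from (3.1)

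$$G(y,\omega)+\alpha\omega+\gamma=\sum_{j=0}^m\frac{\omega\,w_j(y)}{j+\omega},\tag{3.2}$$

where $\deg w_j\le2$ and $w_j>0$ on $[-1,1]$.

By the Fejér–Riesz theorem, $w_j(\operatorname{Re}\chi)$ is the squared modulus on the unit circle of a polynomial $c_{j0}+c_{j1}\chi+c_{j2}\chi^2$. The real-affine function $c_j(\chi)=c_{j0}\bar\chi+c_{j1}+c_{j2}\chi$ has the same modulus there. Define

$$\eta_0=c_0(\chi),\qquad\eta_j=c_j(\chi)-\sqrt j\,\xi_j\quad(1\le j\le m).$$

Now take $y=\operatorname{Re}\chi$, $\omega=1+\delta y>0$ and $\xi_j^*=\sqrt j\,c_j(\chi)/(j+\omega)$. Completing squares and using (3.2), we get

$$\omega(\|\xi\|^2-\alpha)+(\|\eta\|^2-\gamma)=G(y,\omega)+\sum_{j=1}^m(j+\omega)\|\xi_j-\xi_j^*\|^2.\tag{3.3}$$

For this $\omega$ we have $G(y,\omega)\ge0$, with equality exactly when $y\in\mathscr Y$. Thus (3.3) proves the inequality and shows that equality forces $y\in\mathscr Y$ and $\xi=\xi^*$.

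Conversely, if $y\in\mathscr Y$, then $G=\partial_\omega G=0$ at $(y,\omega)$. Differentiating (3.2) with respect to $\omega$ gives $\|\xi^*\|^2=\alpha$. Then (3.3) gives $\|\eta(\chi,\xi^*)\|^2=\gamma$. □

The circle variable can be generated inside one cone. Fix $t=\tau>0$ and reserve $N$ complex coordinates $k_1,\ldots,k_N$ of $\zeta$. With $k_0=1$, impose

$$(1-s-\mathrm is)k_j=(1-s+\mathrm is)k_{j-1},\qquad1\le j\le N.\tag{3.4}$$

These equations are affine in $(z,v)$, because $s\tau$ and $sk_j$ are coordinates of $v$. They say that

$$k_j=\rho(s)^j,\qquad\rho(s)=\frac{1-s+\mathrm is}{1-s-\mathrm is}.$$

In particular, $\|k\|^2=N$. As $s$ increases from $0$ to $1$, the argument of $\rho(s)$ increases from $0$ to $\pi$. Hence $\operatorname{Re}k_N$ takes every value in $(-1,1)$ exactly $N$ times, always with $0<s<1$.

**Lemma 3.2.** *Let $1\le N_1\le\cdots\le N_p$ and $d_i=10N_i+3$. There is a compact set $X\subset\Gamma^{d_1}\times\cdots\times\Gamma^{d_p}$, cut out by fewer than $\sum_id_i$ affine equations, on which each $t_i$ is a positive constant. Moreover, there are $\gamma>0$ and an affine map $\eta$ of $z$ into $\mathbb R^{4N_p+2}$ such that $\|\eta\|^2\ge\gamma$ on $X$. Equality holds at exactly $N_1^2\cdots N_p^2$ points, all of which have $0<s_i<1$ for every $i$.*

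*Proof.* For each $i$ apply Lemma 3.1 with a set $\mathscr Y_i$ of size $N_i$, obtaining $\alpha_i$, $\gamma_i$ and $\eta^{(i)}$. Let $\eta^{(0)}$ be the empty vector and $\gamma_0=0$. Impose

$$z_i=(\tau_i,\ k^{(i)},\ \xi^{(i)},\ \eta^{(i-1)},\ 0),\qquad\tau_i=\sqrt{N_i+\alpha_i+\gamma_{i-1}}.$$

Here $k^{(i)}\in\mathbb C^{N_i}$ satisfies (3.4), the vector $\xi^{(i)}\in\mathbb C^{2N_i}$ is free, and $\eta^{(i)}$ is evaluated at $(k^{(i)}_{N_i},\xi^{(i)})$. The nonzero part uses at most $6N_i+4N_{i-1}+3\le d_i$ real coordinates, where $N_0=0$. Every coordinate outside the $\xi^{(i)}$ accounts for one equation, so the number of equations is as required.

Membership of $z_i$ in $\mathscr K^{d_i}$ means

$$\|\xi^{(i)}\|^2+\|\eta^{(i-1)}\|^2\le\alpha_i+\gamma_{i-1}.\tag{3.5}$$

By forward induction and Lemma 3.1, $\|\xi^{(i)}\|^2\le\alpha_i$ and $\|\eta^{(i)}\|^2\ge\gamma_i$ for all $i$. Take $\eta=\eta^{(p)}$ and $\gamma=\gamma_p$.

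If $\|\eta^{(i)}\|^2=\gamma_i$, then $\|\xi^{(i)}\|^2=\alpha_i$, and (3.5) gives $\|\eta^{(i-1)}\|^2=\gamma_{i-1}$. Thus equality at $i=p$ propagates backwards. It forces

$$\operatorname{Re}\rho(s_i)^{N_i}\in\mathscr Y_i\qquad(1\le i\le p),$$

which leaves $N_i^2$ choices of each $s_i$ and determines $\xi^{(i)}$ from $s_i$. Conversely, every such choice makes all inequalities (3.5) equalities. It therefore gives a point of $X$ with $\|\eta\|^2=\gamma$. □

A block may always be enlarged by adding coordinates to $\zeta_i$ and setting them equal to zero. This adds one equation per coordinate and preserves the solution set.

**Theorem 3.1.** *If $n_1\ge13$ and $N_i=\lfloor(n_i-3)/10\rfloor$, then some CCGAVE (1.1) has exactly $N_1^2\cdots N_{r-1}^2N_r$ solutions. For arbitrary dimensions, some CCGAVE has a finite solution set with at least*

$$22^{1-2r}n_1^2\cdots n_{r-1}^2n_r$$

*elements.*

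*Proof.* Apply Lemma 3.2 to the first $r-1$ blocks. If $r=1$, let $\eta$ be empty and $\gamma=0$. On the last block impose the $n_r$ equations

$$z_r=(\sqrt{N_r+\gamma},\ k,\ \operatorname{Re}k_{N_r},\ \eta,\ 0),$$

where $k\in\mathbb C^{N_r}$ satisfies (3.4). The cone condition becomes

$$(\operatorname{Re}k_{N_r})^2+\|\eta\|^2\le\gamma.$$

It holds exactly when $\|\eta\|^2=\gamma$ and $\operatorname{Re}k_{N_r}=0$, and then $q(z_r)=0$. This gives the stated number of points. There are at most $n$ equations, so Lemma 2.1 applies.

In general, set $z_i=0$ on the blocks with $n_i<13$ and use the construction on the others. The estimate follows from $N_i\ge n_i/22$ for $n_i\ge13$. □

When two or more blocks are used, this construction has zero rows. The next one has $B=I$.

**Theorem 3.2.** *Let $r\ge2$, $n_1=\cdots=n_r=d\ge13r$ and $\varepsilon>0$. There exist $A$ with $\|A-I\|<\varepsilon$ and $b$ such that $Ax-|x|=b$ has exactly $\lfloor d/(13r)\rfloor^{2r-2}$ solutions.*

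*Proof.* Put $N=\lfloor d/(13r)\rfloor$ and apply Lemma 3.2 with $p=r-1$ and all $N_i=N$. Write $\bar z=(z_1,\ldots,z_p)\in\mathbb R^{\bar n}$, where $\bar n=p(10N+3)$.

On the open subset of $X$ where all $0<s_i<1$, the quantity $\|\bar z\|^2$ equals the constant $\gamma'=2\sum_it_i^2$. On its compact complement, $\|\eta\|^2-\gamma$ is bounded below by a positive number. Hence, for small $\kappa>0$, the inequality

$$\|\eta\|^2+\kappa^2\|\bar z\|^2\le\tau^2,\qquad\tau=\sqrt{\gamma+\kappa^2\gamma'},\tag{3.6}$$

holds at exactly $N^{2r-2}$ points of $X$.

Add a last block of dimension $\bar n+4N+3\le d$, and write $v_r=(\hat t,\hat\eta,\hat z)$ with $\hat\eta\in\mathbb R^{4N+2}$ and $\hat z\in\mathbb R^{\bar n}$. With $v'=z-v$, impose

$$v_i'=\kappa^{-1}\hat z_i-v_i\quad(i<r),\qquad v_r'=(0,\ell(v)).\tag{3.7}$$

The affine map $\ell$ lists the residuals of $\hat t=\tau$, of $\hat\eta=\eta$ and of the equations defining $X$, with $\bar z$ replaced by $\kappa^{-1}\hat z$. There are at most $\bar n+4N+2$ residuals, and unused entries of $\ell$ are zero.

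The first equations in (3.7) say that $\hat z=\kappa\bar z$. Since $v_r'$ belongs to a second-order cone and has first coordinate zero, the last equation forces $v_r'=0$ and $\ell(v)=0$. The remaining cone condition on $v_r$ is (3.6). Thus (3.7) has exactly $N^{2r-2}$ solutions. Enlarge all blocks to dimension $d$, writing the equation for each added coordinate as $v'_j=-v_j$.

The resulting system has the form $x_-=Wx_++w$. For $\sigma>0$, the scaling $(x_+,x_-)\mapsto(x_+,\sigma x_-)$ maps its solutions bijectively to those of $x_-=\sigma(Wx_++w)$, that is, of

$$(I+\sigma W)x-(I-\sigma W)|x|=-2\sigma w.$$

Take $\sigma$ small and multiply by $(I-\sigma W)^{-1}$. □

**Remark 3.1.** If $\sigma_{\min}(A)>1$, then $Ax-|x|=b$ has one solution [18, Theorem 2.2]. If $\sigma_{\min}(A)=1$, its solution set is convex, being the fixed-point set of a nonexpansive map by [18, Lemma 2.1]. Theorem 3.2 produces its many solutions arbitrarily close to this threshold.

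## 4. Upper Bound for Arbitrary Matrices

In this section, we prove the right-hand inequality in (1.2). In a Lagrange system, block $i$ contributes one factor $n_i$ through $s_i$ and another through the multiplier of $q(z_i)$. For one selected block, we avoid the second factor by placing its quadric in the objective.

**Lemma 4.1.** *Let $X$ be a basic set, let $l$ be a retained index, and let $\Pi_l$ be the product of $n_i^2$ over the other retained indices. Then*

$$\beta(X)\le C^rn_l\Pi_l.$$

*If $S_l$ is a point, then $\beta(X)\le C^r\Pi_l$.*

*Proof.* Write $z_l=(t,\zeta)$, $\sigma=s_l$ and $m=n_l-1$. Let $Y$ be the compact set of values of $t$ and of $(z_i,s_i)$, $i\ne l$, allowed by (2.3). Unless it is empty, it is a product of intervals, balls and spheres. Thus $\beta(Y)\le2^r$.

Call $f$ *admissible* if it is a polynomial of degree at most two in the coordinates of $z_i$ and $v_i=s_iz_i$. Both $\|M(s)z-b\|^2$ and $q(z_l)$ are admissible. For $S\subset[0,1]$ put

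$$E(S)=(Y\times S\times\mathbb R^m)\cap\{f\le0\}.$$

By Lemma 2.3, it suffices to prove the asserted bounds for $\beta_c(E(S_l))$, uniformly in admissible $f$. The part of $f$ that is quadratic in $\zeta$ is $\zeta^\intercal H(\sigma)\zeta$, where $H$ is symmetric, depends only on $\sigma$, and has degree at most two.

*Step 1: elimination of $\zeta$.* Suppose that $S$ is a point or a union of $p$ disjoint nondegenerate compact intervals, and that $H$ is nonsingular on $S$. Over each component of $S$, a continuous fibrewise affine change of $\zeta$ gives

$$f=\|\zeta_+\|^2-\|\zeta_-\|^2+h,$$

where $h$ is the stationary value of $f$ with respect to $\zeta$.

The set $\{f>0\}$ is homeomorphic to the product of $\{\|\zeta_+\|^2+h>0\}$ and a Euclidean space. The complementary set $\{\|\zeta_+\|^2+h\le0\}$ is compact and deformation retracts onto $\{h\le0\}$. Using (T1) twice together with (T3), we obtain

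$$\beta_c(E(S))\le2\beta(Y\times S)+\beta\big((Y\times S)\cap\{h\le0\}\big).\tag{4.1}$$

*Step 2: counting Morse points.* Apply Lemma 2.4 to $h$. The manifold has coordinates $(z_i,s_i)_{i\ne l}$, $t$ and $\sigma$, subject to $t_i>0$, $t>0$ and $\det H(\sigma)\ne0$. We embed it by $((z_i,s_iz_i)_{i\ne l},t,\sigma t)$. The constraints are those defining $Y$, with equalities written as two inequalities, and one polynomial inequality of degree $2p$ describing $S$. If $S$ is a point, we instead treat $\sigma$ as a constant.

The function $h_a$ is the stationary value of an admissible function $g(z,v)$ with the same matrix $H$. Since $H$ is nonsingular, a Morse point of $h_a$ lifts to a nondegenerate constrained critical point of $g$. For a fixed choice of active constraints, this point gives an isolated solution of

$$v_i=s_iz_i,\qquad\nabla_{z_i}g+s_i\nabla_{v_i}g=\omega_iJz_i+\nu_ie_1,\tag{4.2}$$

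supplemented on each block as follows.

- If the quadric is active, add $q(z_i)=\text{const}$. Otherwise omit $\omega_i$.
- If a constraint on $t_i$ is active, add $t_i=\text{const}$. Otherwise omit $\nu_i$.
- If $s_i$ is free, add $z_i^\intercal\nabla_{v_i}g=0$. Otherwise treat $s_i$ as a constant.

Put all $z_i,v_i,\nu_i$ in one group. For each $i$, form another group from the $k_i\le2$ unknowns among $s_i,\omega_i$. This group occurs only in the $2n_i$ equations (4.2), which are affine in each group. Block $i$ also has $k_i$ quadratic equations in the first group. Lemma 2.2 therefore bounds the number of solutions by

$$\prod_i2^{k_i}\binom{2n_i}{k_i}\le\prod_i(4n_i)^{k_i}.$$

Each block $i\ne l$ has at most $27$ active patterns. Block $l$ has no quadric constraint. Its parameter $\sigma$ is either free, giving the factor $4n_l$, or equal to one of at most $2p$ values, each giving the factor $1$. With (4.1), we conclude that

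$$\beta_c(E(S))\le\begin{cases}C^r\Pi_l,&S\text{ is a point},\\ C^r(p+n_l)\Pi_l,&S\text{ consists of }p\text{ intervals}.\end{cases}\tag{4.3}$$

*Step 3: singular matrices $H(\sigma)$.* The sets $\{f-\delta\|\zeta\|^2\le0\}$ decrease to $\{f\le0\}$ as $\delta\downarrow0$. For a fixed $\sigma$, the matrix $H(\sigma)-\delta I$ is nonsingular for all small $\delta>0$. By (T2), the first bound in (4.3) holds without any assumption on $H$. This settles the case where $S_l$ is a point.

For $S_l=[0,1]$, the same perturbation lets us assume $\det H\not\equiv0$. Let $Z$ consist of $0$, $1$ and the roots of $\det H$ in $[0,1]$. It has at most $2n_l$ elements, so $\beta_c(E(Z))\le C^rn_l\Pi_l$.

The set $[0,1]\setminus Z$ is the increasing union of the interiors of

$$S_\delta=\{\sigma\in[0,1]\mid\operatorname{dist}(\sigma,Z)\ge\delta\}.$$

For small $\delta$, the set $S_\delta$ consists of fewer than $2n_l$ nondegenerate intervals. Apply (4.3) to $S_\delta$ and to its endpoints. Then (T1) and (T2) give $\beta_c(E([0,1]\setminus Z))\le C^rn_l\Pi_l$. Adding the contribution of $Z$ completes the proof. □

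**Theorem 4.1.** *There is an absolute constant $C$ such that every CCGAVE (1.1) satisfies*

$$\beta(\Sigma)\le C^rn_1^2\cdots n_{r-1}^2n_r.$$

*Proof.* A basic set with no retained block has at most one point. For any other basic set, apply Lemma 4.1 with the largest retained index. The result follows from Lemma 2.5. □

Together with Theorem 3.1, this proves (1.2).

**Remark 4.1.** The number of equations was not used in the proof. Theorem 4.1 thus also holds for rectangular $A$ and $B$, and for complementarity over $\mathscr L_\theta$ subject to any number of affine equations.

## 5. Upper Bound for Regular Pencils

In this section, we gain a further factor $n$ when the pencil is regular and $r\ge3$. Parameters at which $M(s)$ has small corank give fewer critical points. Parameters with large corank lie on a hypersurface of small degree.

We need the following theorem of Ein, Lazarsfeld and Smith [7]. Let $\mathfrak a$ be the ideal of an algebraic subset of a complex affine space, all of whose components have codimension at most $e$. Then every polynomial vanishing to order at least $em$ on this set belongs to $\mathfrak a^m$. The next lemma is a standard consequence.

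**Lemma 5.1.** *Let $\Delta$ be a nonzero real polynomial in $r$ variables of degree at most $n$, and let $m\ge1$ be an integer. Some nonzero real polynomial of degree at most $n/m$ vanishes at every real point where $\Delta$ has multiplicity at least $rm$.*

*Proof.* Let $Z\subset\mathbb C^r$ be the set of points of multiplicity at least $rm$. If $Z$ is empty, take the polynomial $1$. Otherwise, let $\mathfrak a$ be the homogeneous ideal of the affine cone over its projective closure. The components of this cone have codimension at most $r$, so the homogenization of $\Delta$ belongs to $\mathfrak a^m$. Hence $\mathfrak a$ contains a nonzero form of degree at most $n/m$. Dehomogenize it and take a nonzero real or imaginary part. □

**Lemma 5.2.** *Let $r\ge2$, and let $X$ be a basic set in which all blocks are retained and all $S_i=[0,1]$. Let $1\le k\le n$, and let $P,Q$ be nonzero real polynomials in $s$ of degree at most $2n$. Assume that $\dim\ker M(s)\le k$ for every real $s$ with $P(s)\ne0$. Then*

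$$\begin{aligned}\beta_c(X\cap\{P\ne0\})&=O(n^rk^{r-1}),\\ \beta_c(X\cap\{P\ne0,\ Q=0\})&=O(n^{r-1}k^{r-1}\deg Q).\end{aligned}$$

*Proof.* We divide the argument into three steps.

*Step 1: charts.* Let $\mathscr O\subset\mathbb C^r$ be the Zariski open set on which $\dim\ker M(s)\le k$. For each $s\in\mathscr O$, the determinant $\det(M(s)+FG)$ is a nonzero polynomial in the entries of an $n\times k$ matrix $F$ and a $k\times n$ matrix $G$. We can therefore choose real pairs $(F_j,G_j)$, $0\le j\le r$, with $\operatorname{rank}F_j=k$, such that

$$D_j(s)=\det(M(s)+F_jG_j)$$

does not vanish identically on any component of $\mathscr O\cap\{D_0=\cdots=D_{j-1}=0\}$. The dimension drops at each step, so the $D_j$ have no common zero in $\mathscr O$.

Partition the sets in the lemma according to the first $j$ with $D_j\ne0$. By (T1) and (T2), the condition $(PD_j)^2>0$ may be replaced by $(PD_j)^2\ge\varepsilon$ or by $(PD_j)^2=\varepsilon$. It suffices to bound these compact pieces uniformly in $\varepsilon>0$.

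Fix one piece. Write $F=F_j$, $G=G_j$ and $N(s)=M(s)+FG$, and set

$$\mathscr M=\{(s,z,u)\in\mathbb R^r\times\mathbb R^n\times\mathbb R^k\mid N(s)z=b+Fu,\ \det N(s)\ne0\}.$$

This is a manifold with global coordinates $(s,u)$. On it, (2.2) is equivalent to $L:=u-Gz=0$.

*Step 2: reduction to Morse points.* Let $W\subset\mathscr M$ be defined by the conditions on $s$ describing the piece, the conditions $t_i\in I_i$, and the $r-1$ quadratic equations

$$\sum_{i=1}^rq(z_i)=0,\qquad q(z_i)=0\quad(2\le i\le r-1).\tag{5.1}$$

The piece is homeomorphic to $W\cap\{L=0,\ q(z_r)=0\}$. By Lemma 2.3, it suffices to estimate $\beta(W\cap\{h\le0\})$ for polynomials $h(z,u)$ of degree at most two.

Write equalities as pairs of inequalities, except that $Q=0$, when present, is written as $-Q^2\ge0$. A small relaxation of these $O(1)$ inequalities defines a compact subset of $\mathscr M$. Indeed, $s$ and the $t_i$ are bounded, and $\det N(s)$ stays away from zero. The first quadric in (5.1) bounds $z$, and injectivity of $F$ bounds $u$. Thus Lemma 2.4 applies. For the second estimate, we only need to count points at which the constraint on $Q$ is active.

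*Step 3: the count.* Fix the active constraints. Denote the active quadrics by $\phi_1(z),\ldots,\phi_e(z)$, where $e\le r-1$, and their multipliers by $\omega_1,\ldots,\omega_e$. Let $\phi_0$ be the sum of $h$, the part of the linear perturbation involving $(z,u)$, and the terms $\nu_it_i$ for the active constraints on $t_i$. Let $\psi$ be the part of the perturbation involving $s$, plus the active constraints on $s$ multiplied by their multipliers $\pi$.

Introduce adjoint vectors $\lambda_0,\ldots,\lambda_e\in\mathbb R^n$ and abbreviate $\lambda=\lambda_0+\sum_{j=1}^e\omega_j\lambda_j$. The Lagrange system in the coordinates $(s,u)$ is equivalent to the active constraints together with

$$N(s)z=b+Fu,\qquad N(s)^\intercal\lambda_j=\nabla_z\phi_j\quad(0\le j\le e),\tag{5.2}$$

$$\nabla_u\phi_0+F^\intercal\lambda=0,\tag{5.3}$$

$$\partial_{s_i}\psi-\lambda^\intercal(\partial_{s_i}N)z=0\quad(1\le i\le r).\tag{5.4}$$

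This system is square. Since $N(s)$ is nonsingular, each Morse point gives an isolated complex solution.

Use the three groups $s$, $\omega$ and $w=(z,u,\nu,\pi,\lambda_0,\ldots,\lambda_e)$. The degrees are bounded as follows.

| Equations | Number | Degrees in $(s,\omega,w)$ |
|---|---|---|
| (5.2) | $(e+2)n$ | $(1,0,1)$ |
| (5.3) | $k$ | $(0,1,1)$ |
| (5.4) and active constraints | $O(1)$ | $(Cn,1,2)$ |

In Lemma 2.2 we may set the indeterminate of the group $w$ equal to one. The number of isolated solutions is then at most the coefficient of $X_1^rX_2^e$ in

$$(1+X_1)^{(e+2)n}(1+X_2)^k(2+CnX_1+X_2)^{O(1)}.$$

This coefficient is $O(n^rk^e)$. If the constraint on $Q$ is active, its factor can be replaced by $2(\deg Q)X_1$, because it involves only $s$. The coefficient is then $O(n^{r-1}k^e\deg Q)$. Since $e\le r-1$ and there are $O(1)$ active sets, both estimates follow. □

**Theorem 5.1.** *Assume that $\det(A-\lambda B)\not\equiv0$. Then $\beta(\Sigma)=O(n^{2r-2})$ if $r\ge3$, and $\beta(\Sigma)=O(n^2\log n)$ if $r=2$.*

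*Proof.* By Lemma 2.5, it suffices to consider a basic set $X$. If a block is discarded or some $S_i$ is a point, Lemma 4.1 already gives $O(n^{2r-2})$. We may therefore assume that $X$ is as in Lemma 5.2.

Take $s_1=\cdots=s_r=\sigma$. By (2.1), the $n-r$ columns of $M(s)$ that multiply the $\zeta_i$ are columns of

$$(\sigma\tan\theta+(1-\sigma)\cot\theta)A-(\sigma\tan\theta-(1-\sigma)\cot\theta)B.$$

The two coefficients have a nonconstant ratio, so this matrix is nonsingular for some $\sigma$. Hence $M(s)$ has a minor $\Delta(s)\not\equiv0$ of order $n-r$, and $\deg\Delta\le n$.

If $\dim\ker M(s)\ge r(2^j+1)$, the corresponding submatrix has corank at least $r2^j$. Thus $\Delta$ has multiplicity at least $r2^j$ at $s$. Lemma 5.1 gives a nonzero polynomial $P_j$ of degree at most $2^{-j}n$ that vanishes at all such real points.

Let $j_0$ be the least integer with $2^{j_0}>n$, and put $Q_j=P_j\cdots P_{j_0}$. Then $\deg Q_j\le2^{1-j}n$, the zero sets of the $Q_j$ decrease, and $Q_{j_0}$ is a nonzero constant. Moreover,

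$$Q_j(s)\ne0\quad\Longrightarrow\quad\dim\ker M(s)\le\min\{n,\ r(2^j+1)\}.$$

By (T1) and Lemma 5.2,

$$\begin{aligned}\beta(X)&\le\beta_c(X\cap\{Q_0\ne0\})+\sum_{j<j_0}\beta_c(X\cap\{Q_{j+1}\ne0,\ Q_j=0\})\\&=O(n^r)+\sum_{j<j_0}O\big(n^r2^{j(r-2)}\big).\end{aligned}$$

For $r\ge3$, the sum is geometric and is $O(n^{2r-2})$. For $r=2$, it has $O(\log n)$ terms of size $O(n^2)$. □

Combining Theorems 3.2 and 5.1 gives the following result.

**Corollary 5.1.** *Fix $r\ge3$, and let $n_1=\cdots=n_r=d\to\infty$. Among equations (1.1) with a regular pencil, the maximal number of isolated solutions, the maximal number of components and the maximal sum of Betti numbers all have exact order $d^{2r-2}$. For every $\varepsilon>0$, the same holds in the subclass $B=I$, $\|A-I\|<\varepsilon$.*

## 6. Conclusions

We have determined the largest number of isolated solutions, number of components and sum of Betti numbers for the CCGAVE, up to a factor exponential in the number of cones. For a fixed number $r\ge3$ of cones of dimension $d$, regularity of the pencil lowers the exact order from $d^{2r-1}$ to $d^{2r-2}$. Both orders exceed the bound $O(d^r)$ for regular solutions.

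The constants are not optimized, so (1.2) does not give the exact exponential growth rate in $r$ for cones of bounded dimension. For regular pencils, the dependence on very unequal dimensions remains open, and for $r=2$ our bounds differ by a logarithmic factor.
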